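# EXACT BAHADUR–KIEFER LAWS FOR SAMPLE CONDITIONAL QUANTILES, UNIFORM IN THE SMOOTHING PARAMETER, UNDER MIXING AND NON-CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine the almost sure limit set of the largest normalized Bahadur remainder of the $k$-nearest-neighbor estimators of a conditional quantile at a fixed point. The maximum is taken over any regularly growing range with $\log\log n\ll k\ll n^{4/5}(\log\log n)^{1/5}$. The data are stationary, have strong mixing coefficients $O(n^{-\nu})$ with $\nu>2$, and satisfy smoothness and non-clustering conditions. Kernel estimators are also treated. Examples show that non-clustering cannot be omitted, and that for sequences with bounded pair densities the exponent 2 cannot be lowered.

*Mathematics Subject Classification:* Primary 62G05; Secondary 62G20, 62G30, 60F15.

*Key words and phrases:* Bahadur–Kiefer representation, conditional quantile, nearest neighbors, strong mixing, law of the iterated logarithm.

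## 1. Introduction

Suppose that $n$ consecutive terms of a strictly stationary sequence $\{(X_i,Z_i)\}$ are observed, and let $\theta$ be the conditional $p$-quantile of $Z_i$ at $X_i=x_0$. For independent data, Bhattacharya and Gangopadhyay [3] linearized the $k$-nearest-neighbor estimator of $\theta$ with a remainder $O(n^{-3/5}\log n)$ a.s., uniformly in $an^{4/5}\le k\le bn^{4/5}$. They did the same for the kernel estimator. Yoshihara [19] stated this bound for nearest neighbors under absolute regularity with $\sum n^2\beta^{1/5}(n)<\infty$, and for kernels under $\phi$-mixing.

Sharper bounds are known for related estimators. For independent data and one bandwidth sequence, see Chaudhuri [4], Xiang [18], Bagui and Mehra [1], and Hong [11], whose order is $(\log\log n/nh)^{3/4}$. Kong, Linton and Xia [14] obtained $(\log n/nh)^{3/4}$ a.s. under strong mixing and a joint density condition, again for one bandwidth sequence. Guerre and Sabbah [10] obtained the latter order uniformly in $h$, in probability and for independent data. The last two papers allow local polynomials and are uniform in $x_0$, which we do not attempt.

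Under strong mixing of order $\nu>2$ and a non-clustering condition, we find the exact almost sure size of the remainder, uniformly in $k$. On the range of [3] and [19] it is $n^{-3/5}(\log\log n)^{3/4}$, with the constant of Kiefer [12]. On much wider ranges Kiefer's constant is multiplied by an explicit factor, at most $2^{3/4}$. To our knowledge these uniform laws are new even for independent data. A similar dependence on the range was found by Csáki [6] for the standardized empirical distribution function; see also Varron [17] for tail processes. We also show that Theorem 1 of [19] is false as stated, so an additional hypothesis is unavoidable.

## 2. The main results

Fix $p\in(0,1)$ and $x_0$. Write $f$ for the density of $X_i$, and $G(\cdot|x)$, $g(\cdot|x)$ for the conditional distribution function and density of $Z_i$. Put
$$f_0=f(x_0),\quad g_0=g(\theta|x_0),\quad \sigma^2=p(1-p),\quad L=L_n=\log\log n .$$
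Let $Y_i=|X_i-x_0|$. These are assumed a.s. distinct, so that nearest neighbors are well defined. Let $\mu$ be the law of $W_i=(Y_i,Z_i)$, and $G^*(\cdot|y)$ the distribution function of $Z_i$ given $Y_i=y$. The strong mixing and absolute regularity coefficients of $\{(X_i,Z_i)\}$ are $\alpha(n)\le\beta(n)$.

**Condition I.** $f_0>0$, $f''$ exists near $x_0$, and $f''(x)-f''(x_0)=O(|x-x_0|)$.

**Condition II.** $G(\theta|x_0)=p$ and $g_0>0$. Near $(x_0,\theta)$ the derivatives $g_z$, $g_{xx}$, $G_{xx}$ exist, $g_z$ is bounded, and $G_{xx}(\theta|x)-G_{xx}(\theta|x_0)=O(|x-x_0|)$.

**Condition III.** $\alpha(n)=O(n^{-\nu})$ for some $\nu>2$.

Conditions I and II are contained in the assumptions of [3] and [19]. Fix a small $\varepsilon_0>0$. A *cell* is a set $Q=I\times J$, where $I$ is a subinterval of $[0,\varepsilon_0]$, and $J$ is either $\mathbf R$ or a subinterval of $[\theta-\varepsilon_0,\theta+\varepsilon_0]$ with $|J|\ge|I|^4$. Put $P_j(Q,Q')=P(W_0\in Q,\,W_j\in Q')$.

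**Condition IV.** There are $C,\delta>0$ such that, for all cells $Q,Q'$ with masses $\pi=\mu(Q)$, $\pi'=\mu(Q')$,
$$\sum_{j\ge1}\min\{P_j(Q,Q'),\alpha(j)\}\le C(\pi\pi')^{1/2+\delta}.$$

**Remark 1.** This is a quantitative relative of Leadbetter's condition $D'$ [15]. Here are three cases in which it holds. We use $\sum_j\min(x,j^{-\nu})\le Cx^{1-1/\nu}$, $\pi\asymp|I||J|$ and $|I|\le C\pi^{1/5}$, with $|\mathbf R|$ read as 1.

(a) For every $\nu>2$, it follows from the bounded pair density condition
$$P_j(Q,Q')\le C\pi\pi'\qquad(j\ge1).\tag{2.1}$$

(b) Let $Z_i=X_{i+1}$, and let all joint densities of at most four distinct $X_i$ have a common bound. Then (2.1) holds for $j\ge2$, and $P_1\le C\min(\pi',\pi^{3/5}\pi'^{1/2})\le C(\pi\pi')^{6/11}$. Again $\nu>2$ suffices.

(c) Suppose, as in [14], that the conditional densities of $(X_0,X_j)$ given $(Z_0,Z_j)$ are uniformly bounded, and let $Z_0$ have a bounded density. Then $P_j\le C|I||I'|\min(|J|,|J'|)\le C(\pi\pi')^{3/5}$, and $\nu>6$ suffices.

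Arrange $W_1,\dots,W_n$ by increasing first coordinate as $(Y_{n,i},Z_{n,i})$. Let $\hat G_{n,k}$ be the empirical distribution function of $Z_{n,1},\dots,Z_{n,k}$, and $\hat\theta_{n,k}$ the $[kp]$th smallest of them. Put
$$Z^*_{n,i}=G^{-1}\big(G^*(Z_{n,i}|Y_{n,i})\,\big|\,x_0\big),\qquad T_{n,k}=\sum_{i=1}^k\{\mathbf 1(Z^*_{n,i}>\theta)-(1-p)\}.$$
The remainder $R_{n,k}$ of [3] and [19] is defined by
$$\hat\theta_{n,k}-\theta=\rho\Big(\frac kn\Big)^2+\frac{T_{n,k}}{kg_0}+R_{n,k},\qquad \rho=-\frac{f_0G_{xx}(\theta|x_0)+2f'(x_0)G_x(\theta|x_0)}{24f_0^3g_0}.\tag{2.2}$$

Let $a_n\le b_n$ be nondecreasing, with $a_n/n$ and $b_n/n$ nonincreasing, and suppose that
$$\frac{a_n}{L_n}\to\infty,\qquad b_n=o(n^{4/5}L_n^{1/5}),\qquad \frac{\log\{1+\log(b_n/a_n)\}}{L_n}\to\gamma .\tag{2.3}$$
Necessarily $0\le\gamma\le1$. Put
$$I_n=\{k:[a_n]\le k\le[b_n]\},\qquad D_{n,k}=g_0(k/L_n)^{3/4}R_{n,k},\qquad \kappa=2^{5/4}3^{-3/4}\sigma^{1/2}.$$

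**Theorem 1.** *Assume Conditions I–IV, and let $a_n,b_n$ be as above. With probability one, $M_n=\max_{k\in I_n}|D_{n,k}|$ is bounded and its set of limit points is*
$$\big[\gamma^{3/4}\kappa,\ (1+\gamma)^{3/4}\kappa\big].$$
*Moreover, $M_n\to\gamma^{3/4}\kappa$ in probability. In particular, for $0<a\le b$,*
$$\limsup_{n\to\infty}\frac{n^{3/5}}{L_n^{3/4}}\max_{[an^{4/5}]\le k\le[bn^{4/5}]}|R_{n,k}|=\frac{\kappa}{a^{3/4}g_0}\quad a.s.\tag{2.4}$$

For example, the range $\log n\le k\le n^{4/5}$ gives the limit set $[\kappa,2^{3/4}\kappa]$.

The estimator with uniform kernel and bandwidth $h$ is $\tilde\theta_{n,h}=\hat\theta_{n,K}$, where $K=K_n(h)=\#\{i\le n:Y_i\le h/2\}$. With $m=m_n(h)=[nhf_0]$, define two remainders by
$$\tilde\theta_{n,h}-\theta-\rho f_0^2h^2=\frac{T_{n,K}}{mg_0}+\tilde R_{n,h}=\frac{T_{n,m}}{mg_0}+R^*_{n,h}.\tag{2.5}$$
The second is the one in [3] and [19]. It has a larger exact order than the first.

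**Theorem 2.** (i) *Under the assumptions of Theorem 1, $\sup_{h:\,m\in I_n}g_0(m/L_n)^{3/4}|\tilde R_{n,h}|=M_n+o(1)$ a.s.*

(ii) *Assume Conditions I, II, IV, and $\beta(n)=O(n^{-\nu})$ for some $\nu>4$. Then, for $0<a<b$,*
$$\limsup_{n\to\infty}\frac{n^{3/5}}{(\log n)^{1/2}L_n^{1/4}}\ \sup_{a\le n^{1/5}hf_0\le b}|R^*_{n,h}|=\frac{2^{5/4}\sigma}{5^{1/2}a^{3/4}g_0}\quad a.s.$$

The logarithmic factors in (ii) are those of Kiefer's uniform theorem [13].

The mixing hypothesis of Theorem 1 of [19] concerns the absolute regularity coefficient of $\mathbf X=\{X_i\}_{i\in\mathbf Z}$ and the conditional coefficient
$$\beta^*(n)=E\sup_{D\in\sigma(Z_i,\,i\ge n)}\big|P(D\,|\,\mathbf X,\ Z_i,i\le0)-P(D\,|\,\mathbf X)\big|.$$
It holds when $\beta(n)+\beta^*(n)=O(n^{-16})$.

**Theorem 3.** *Let $p=1/2$, $x_0=0$ and $k=[n^{4/5}]$. In each of the following cases there is a strictly stationary sequence, uniformly distributed on $[-1,1]^2$ and with the listed properties, for which $n^{3/5-\chi}|R_{n,k}|\to\infty$ in probability whenever $\chi<\chi_0$.*

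(i) *$\nu>1$ is arbitrary, $\beta(n)+\beta^*(n)=O(n^{-\nu})$, and $\chi_0=1/(20\nu)$.*

(ii) *$1<\nu<2$, $\beta(n)=O(n^{-\nu})$, (2.1) holds, and $\chi_0=(2-\nu)/(20\nu)$.*

**Remark 2.** By (i), no polynomial rate of absolute regularity yields even $O(n^{-3/5}\log n)$ under Conditions I and II alone. By (ii), the critical exponent under (2.1) is 2. We do not decide the case $\nu=2$, nor whether $\nu>4$ is needed in Theorem 2 (ii). The hypotheses of Theorem 2 (ii) differ from those of the kernel theorem in [19], which uses $\phi$-mixing and does not use Condition IV.

## 3. Preliminaries

The assumptions of Theorem 1 are in force in this section. The positive constants $C,c$ may change from line to line. We decrease $\delta$ so that $1/2+\delta\le1-1/\nu$.

Call a real number $k$ *admissible* if $a_n/2\le k\le2b_n$. All estimates are for large $n$ and are uniform in admissible $k$. Put $s=(kL)^{1/2}$ and $r=(sL)^{1/2}$. By (2.3),
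$$L=o(r),\qquad r=o(s),\qquad s=o(k),\qquad (k/n)^2=o(s/k).\tag{3.1}$$

Let $F_Y$ be the distribution function of $Y$. We regard
$$U=F_Y(Y),\quad V=G^*(Z|Y),\quad \xi=p-\mathbf 1(V\le p),\quad \zeta=\mathbf 1(Z\le\theta)-\mathbf 1(V\le p)$$
as functions of $W=(Y,Z)$. Then $U,V$ are independent and uniform, and $T_{n,k}$ is the sum of $\xi$ over the $k$ nearest neighbors.

The function $G^*(z|y)$ is the average of $G(z|x_0\pm y)$ with weights proportional to $f(x_0\pm y)$, and $F_Y(y)=2f_0y+O(y^3)$. Hence Taylor's formula gives, for $H(z|u)=G^*(z|F_Y^{-1}(u))$ near $(u,z)=(0,\theta)$,
$$\begin{aligned}H(z|u)&=p+g_0(z-\theta-3\rho u^2)+O\big(u^3+(z-\theta)^2\big),\\ H_z(z|u)&=g_0+O(u^2+|z-\theta|).\end{aligned}\tag{3.2}$$
In particular,
$$U\le2k/n\ \text{ and }\ \zeta\ne0\quad\Longrightarrow\quad|Z-\theta|\le C(k/n)^2=o(s/k).\tag{3.3}$$

Write $S_t(\phi)=\sum_{1\le i\le t}\{\phi(W_i)-E\phi(W_i)\}$. We use the following case of Theorem 6.3 of Rio [16].

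**Lemma A.** *If $\{\eta_i\}$ is strictly stationary, bounded and centered, with strong mixing coefficients $\alpha_\eta$, then for $q>2$*
$$E\Big|\sum_{i=1}^N\eta_i\Big|^q\le C_q\Big\{\Big(\sum_{i,j\le N}|E\eta_i\eta_j|\Big)^{q/2}+NE|\eta_1|^q+N\|\eta_1\|_\infty^q\sum_{i\ge2}i^{q-2}\alpha_\eta(i)\Big\}.$$

**Lemma 1.** *There is $q\in(2,3]$ with the following property. If $Q,Q'$ are cells of masses $\pi,\pi'$, if $|\phi|\le\mathbf 1_Q$ and $|\phi'|\le\mathbf 1_{Q'}$, and if $t$ is a positive integer, then*
$$\sum_{j\ge1}|\operatorname{cov}(\phi(W_0),\phi'(W_j))|\le C(\pi\pi')^{1/2+\delta},\tag{3.4}$$
$$\sum_{j=1}^tP_j(Q,Q')\le C(\pi\pi')^{1/2+\delta}+t\pi\pi',\tag{3.5}$$
$$E|S_t(\phi)|^q\le C\{(t\pi)^{q/2}+t\pi\}.\tag{3.6}$$

**Proof.** The $j$th covariance is bounded by $\min\{P_j+\pi\pi',4\alpha(j)\}$, which gives (3.4). The inequality $P_j\le\min\{P_j,\alpha(j)\}+\pi\pi'$ gives (3.5).

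Let $\tau=1/(\nu+1-q)$. As $q\downarrow2$, $\tau\to1/(\nu-1)<1$. So we can fix $q$ with $0<\tau(q-2)\le\min(2\delta,1-\tau)$. Put $\ell=[\pi^{-\tau}]$, and let $\mathcal N$ count the visits to $Q$ during $\ell'\le\ell$ consecutive times. Since $\mathcal N^q\le\mathcal N+2\ell^{q-2}\mathcal N(\mathcal N-1)$, (3.5) yields
$$E\mathcal N^q\le\ell'\pi\{1+C\ell^{q-2}(\pi^{2\delta}+\ell\pi)\}\le C\ell'\pi .$$
Split $S_t(\phi)$ into blocks of length $\ell$ and one shorter block. The last estimate handles the shorter block. For the full blocks, the three terms in Lemma A are at most $C(t\pi)^{q/2}$, $Ct\pi$ and $Ct\ell^{q-1-\nu}\le Ct\pi$. □

In the *Poisson model*, the $W_i$ are replaced by independent Poisson point processes with intensity $\mu$, independent of the data. Each term $\phi(W_i)$ becomes the sum of $\phi$ over the points of the $i$th process. The next lemma uses Bernstein's blocks and Lindeberg's replacement method. It treats rarely and frequently visited cells together.

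**Lemma 2.** *Fix $C_1$ and let $N\le(\log n)^{C_1}$. For $l\le N$, let $Q_l$ be a cell of mass $\pi_l\in[n^{-1},n^{-1/6}]$, let $|\phi_l|\le(n\pi_l)^{-1/2}\mathbf 1_{Q_l}$, and let $\mathcal T_l\subset[1,2n]$ be an interval. Suppose that $\Psi(i,w)=(\mathbf 1(i\in\mathcal T_l)\phi_l(w))_{l\le N}$ takes at most $(\log n)^{C_1}$ values. Let $\Sigma=\sum_i\{\Psi(i,W_i)-E\Psi(i,W_i)\}$, with Poisson counterpart $\Sigma'$. Then, uniformly in Borel sets $\mathcal E$,*
$$P(\Sigma\in\mathcal E)\le P(\Sigma'\in\mathcal E^+)+O(n^{-c}),$$
*and likewise with $\Sigma,\Sigma'$ interchanged. Here $\mathcal E^+$ is the closed $(1/\log n)$-neighborhood of $\mathcal E$ in the maximum norm.*

**Proof.** Let $\lesssim$ denote inequality up to a power of $\log n$. Convolution with a smooth product density gives $F$ with $\mathbf 1_{\mathcal E}\le F\le\mathbf 1_{\mathcal E^+}$ whose partial derivatives up to order three are $\lesssim1$. It suffices to prove $|EF(\Sigma)-EF(\Sigma')|\lesssim n^{-c}$.

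Divide $1,\dots,2n$ into blocks of length $\ell=[n^{3/4}]$ separated by gaps of length $[n^{1/2}]$, and put $\omega=\ell/n$. By (3.4), the gaps and the last incomplete block contribute variance $O(n^{-1/4})$ to each coordinate. We discard them in both models.

Replace the centered block sums $\Delta$ by their counterparts $\Delta'$, one at a time, starting from the last. There are $O(1/\omega)$ blocks, so it is enough to show
$$|EF(x+\Delta)-EF(x+\Delta')|\lesssim\omega n^{-c}.\tag{3.7}$$
Here $x$ is the sum of the earlier original blocks and the later Poisson blocks. It is independent of $\Delta'$, and its mixing coefficient with the current original block is at most $\alpha_*=\alpha([n^{1/2}])=O(n^{-1-c})$. By (3.6),
$$E|\Delta_l|^q\le C\{\omega^{q/2}+\omega(n\pi_l)^{1-q/2}\}\le C\omega.\tag{3.8}$$
Rosenthal's inequality gives the same bound for $\Delta'_l$.

Expand $F(x+y)$ to second order in $y$, with remainder $\mathcal R_x(y)$. Then $|\mathcal R_x(y)|\lesssim|y|^2$ and $|\nabla\mathcal R_x(y)|\lesssim|y|^{q-1}$.

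For the polynomial terms use the mixing inequality $|\operatorname{cov}(\eta,\eta')|\le C\alpha_*^{1-1/t}\|\eta\|_\infty\|\eta'\|_t$, with $t=q$ and $t=q/2$. It lets us treat $x$ and $\Delta$ as independent at a cost $\lesssim\omega(\alpha_*/\omega)^{1-2/q}$. By (3.4), $|E\Delta_l\Delta_{l'}-E\Delta'_l\Delta'_{l'}|\le C\omega(\pi_l\pi_{l'})^\delta$. Thus these terms satisfy (3.7).

Put $\varepsilon=\min(\delta/2,1/10)$, and call $l$ *sparse* if $n\pi_l\le n^\varepsilon$. Obtain $\Psi^\circ$ from $\Psi$ by setting the other coordinates to zero. Let $\Delta^\circ$ be the uncentered sum of $\Psi^\circ(i,W_i)$ over the block. The sparse coordinates of $\Delta-\Delta^\circ$ are constants of size at most $\omega n^{\varepsilon/2}$, and (3.8) controls the others. So $E|\Delta-\Delta^\circ|^q\lesssim\omega n^{-c}$, and Hölder's inequality gives
$$E|\mathcal R_x(\Delta)-\mathcal R_x(\Delta^\circ)|\lesssim\|\Delta-\Delta^\circ\|_q(\|\Delta\|_q+\|\Delta^\circ\|_q)^{q-1}\lesssim\omega n^{-c}.$$
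Let $\mathcal N$ count the visits of the block to the union of the sparse cells. Since $\mathcal R_x(0)=0$,
$$\Big|\mathcal R_x(\Delta^\circ)-\sum_i\mathcal R_x(\Psi^\circ(i,W_i))\Big|\lesssim\mathcal N(\mathcal N-1).$$
By (3.5), the right side has mean $\lesssim\ell\{n^{(\varepsilon-1)(1+2\delta)}+\ell n^{2\varepsilon-2}\}\lesssim\omega n^{-c}$. Finally, split each $\mathcal R_x(\Psi^\circ(i,W_i))$ according to the value of $\Psi^\circ$ and use mixing. The total cost is $\lesssim\ell\alpha_*\lesssim\omega n^{-c}$, and we get
$$\Big|E\mathcal R_x(\Delta)-\sum_iE\int\mathcal R_x(\Psi^\circ(i,w))\,\mu(dw)\Big|\lesssim\omega n^{-c}.$$
The same steps apply to $\Delta'$, where $E\mathcal N(\mathcal N-1)=(E\mathcal N)^2$ and the last step is exact. This proves (3.7). □

Put $z(v)=\theta+vs/(kg_0)$ and $\mathbf 1_u=\mathbf 1(U\le uk/n)$. Define the fields
$$\begin{aligned}A(t,u)&=s^{-1}S_{nt}(\xi\mathbf 1_u),& B(t,u,v)&=r^{-1}S_{nt}\big(\{\mathbf 1(Z\le z(v))-\mathbf 1(Z\le\theta)\}\mathbf 1_u\big),\\ \tilde A(t,u)&=s^{-1}S_{nt}(\mathbf 1_u),& \tilde B(t,u)&=r^{-1}S_{nt}(\zeta\mathbf 1_u).\end{aligned}$$
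Bounds on these fields refer to $0\le t,u\le2$ and $|v|\le3$. There the functions summed are supported in the cell $\{U\le2k/n\}$ for $A,\tilde A$, and in $\{U\le2k/n,\ z(-3)<Z\le z(3)\}$ for $B,\tilde B$. Lemma 2 applies to any $(\log n)^{O(1)}$ rectangular increments of the fields, even with different $k$. Indeed, $\Psi$ is then determined by $\xi$, $\zeta$ and the positions of $i,U,Z$ among $(\log n)^{O(1)}$ thresholds.

**Lemma 3.** *For every $\varepsilon>0$ there is $\eta>0$ such that the following holds with probability at least $1-e^{-4L}$. Each of $A,\tilde A,B$ varies by at most $\varepsilon$ when every argument varies by at most $\eta$, and $\sup|\tilde B|\le\varepsilon$.*

**Proof.** It suffices to treat the fields $\Phi=(mL)^{-1/2}S_{nt}(\mathbf 1_u\mathbf 1_{\mathcal G})$ in three cases:

(a) $m=k$, and $\mathcal G=\mathbf R^2$ or $\{V\le p\}$;

(b) $m=s$, and $\mathcal G=\{\zeta=1\}$ or $\{\zeta=-1\}$;

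(c) $m=s$, and $\mathcal G=\{z(-3)<Z\le z(v)\}$.

Rescale the parameter set to the unit square or cube. Put $d_0=[C_1L]$ and $d=\max(d_0,[\frac12\log_2m])$.

The counts are monotone in every argument, and their means change by $O(m2^{-d})=O(m^{1/2})$ between neighboring points of the grid of mesh $2^{-d}$. Thus, up to $O(L^{-1/2})$, $\Phi$ lies between its values at the lower and upper neighboring grid points. We may therefore restrict $\Phi$ to this grid.

Suppose $d>d_0$. A dyadic box of shape $\mathbf j=(j_i)$ has sides $2^{-j_i}$. There are $2^{|\mathbf j|}$ such boxes, where $|\mathbf j|=\sum j_i$. For $j_i\le d$, the increment of $\Phi$ over each is covered by (3.6), with $t\pi\le Cm2^{-|\mathbf j|}$. The supporting rectangles are cells, because $|I|\le n^{-1/5+o(1)}$, while $J=\mathbf R$ or $|J|\ge k^{-3/4}n^{-o(1)}\ge n^{-3/5-o(1)}$.

By binary expansion, rounding a grid point down to mesh $2^{-d_0}$ changes $\Phi$ by at most one increment of each shape with $d_0<\max j_i\le d$. So the largest rounding error has $L^q$ norm at most
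$$C\sum_{\mathbf j}\big(2^{-|\mathbf j|(1/2-1/q)}+m^{1/q-1/2}\big)\le C2^{-cd_0},$$
where we used $m\ge4^d$. For $C_1$ large, this error exceeds $\varepsilon$ with probability at most $e^{-5L}$.

The grid of mesh $2^{-d_0}$ has $(\log n)^{O(1)}$ points, so Lemma 2 lets us pass to the Poisson model. Take a slab of width at most $4\eta$ in one coordinate. Its count has mean $m'\le C\eta m$. Let $S$ range over the centered counts of the grid boxes in the slab that share its lower corner. Doob's $L^2$ inequality, applied to $e^{\lambda S/2}$ in each coordinate in turn, gives $E\max e^{\lambda S}\le64e^{m'\lambda^2}$ for $|\lambda|\le1$. With $\lambda=\pm6\varepsilon^{-1}(L/m)^{1/2}$ we obtain
$$P\big(\max|S|>\varepsilon(mL)^{1/2}\big)\le128\exp\{-6L+36\varepsilon^{-2}Lm'/m\}\le e^{-5L}$$
for small $\eta$. Using $O(1/\eta)$ overlapping slabs, and changing one coordinate at a time, we bound the oscillation by $C\varepsilon$. In case (b) the whole square has $m'=o(m)$ by (3.3), so the same estimate bounds $\sup|\Phi|$. □

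The fields vanish at $t=0$. Taking $\varepsilon=1$, we see that they are all bounded by a constant $C_0$ with probability at least $1-e^{-4L}$.

For $0\le\eta<1$, let $A_\eta$, $\tilde A_\eta$, $B_\eta(v)$ be the rectangular increments of the fields over $(t,u)\in(\eta,1]^2$.

**Lemma 4.** *Fix $\eta$ and $0<|v|\le3$. Along every admissible sequence $k$, and in both models, $(A_\eta,\tilde A_\eta,B_\eta(v))$ satisfies the large deviation principle with speed $L$ and rate function*
$$\frac1{2(1-\eta)^2}\Big(\frac{x_1^2}{\sigma^2}+x_2^2+\frac{x_3^2}{|v|}\Big).$$

**Proof.** In the Poisson model, $L\{\lambda_1A_\eta+\lambda_2\tilde A_\eta+\lambda_3B_\eta(v)\}$ is the centered sum of a function $\psi$ with $\sup|\psi|=O(L/r)\to0$. The logarithm of its exponential moment is
$$\sum_{\eta n<i\le n}\int(e^\psi-1-\psi)\,d\mu=\frac L2(1-\eta)^2(\sigma^2\lambda_1^2+\lambda_2^2+|v|\lambda_3^2)+o(L).$$
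Here we used (3.2), $E(\xi|U)=0$, and the bound $O(L^2/r)$ for the cross terms containing $\lambda_3$. The Gärtner–Ellis theorem applies. Lemma 2 transfers the conclusion to the data, since $n^{-c}=o(e^{-CL})$ for every $C$. □

As $\sigma^2\le1/4$, it follows that
$$P(|A(1,1)|>3/2)\le e^{-4L}.\tag{3.9}$$
Following the idea of Kiefer [12], in the functional form of Deheuvels and Mason [7], we approximate the remainder by
$$\Gamma_{n,k}=-B(1,1,A(1,1)).$$

**Lemma 5.** *For every $\varepsilon>0$ there is $\eta>0$ such that, with probability at least $1-e^{-3L}$, we have $|D_{n',k'}-\Gamma_{n,k}|\le\varepsilon$ for all integers $n',k'$ with $n\le n'\le(1+\eta)n$ and $|k'-k|\le\eta k$.*

**Proof.** Let $\varepsilon<1$, and let $\eta_1\le1$ correspond to $\varepsilon$ in Lemma 3. Choose $\eta\le\min(\varepsilon,\eta_1/20)$ so that $3\eta$ corresponds to $\eta_1/2$. We work on these two events, and also require $|A(1,1)|\le3/2$ and the bound $C_0$. The exceptional probability is at most $4e^{-4L}$.

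Write $t=n'/n$ and $F_Y(Y_{n',k'})=uk/n$. The number of $i\le n'$ with $U_i\le2k/n$ is $2tk+O(s)>k'$, so $u\le2$. Therefore
$$k'=tuk+s\tilde A(t,u),\qquad|u-1|\le3\eta,\qquad T_{n',k'}=sA(t,u).$$
For $z=z(v)$ with $|v|\le3$ we have the identity
$$k'\{\hat G_{n',k'}(z)-p\}=-T_{n',k'}+rB(t,u,v)+r\tilde B(t,u)+n'\int_0^{uk/n}\{H(z|w)-p\}\,dw .$$
By (3.1) and (3.2), the last term is
$$g_0k'\{z-\theta-\rho(k'/n')^2\}+O\big(L+k(k/n)^3\big),$$
and this error is $o(r)$. With $z^*=\hat\theta_{n',k'}-R_{n',k'}$, it follows that
$$k'\{\hat G_{n',k'}(z)-p\}=g_0k'(z-z^*)+r\{B(t,u,v)+\tilde B(t,u)+o(1)\}.\tag{3.10}$$

Take $z_\pm=z^*+(\Gamma_{n,k}\pm3\varepsilon)r/(g_0k')$. The corresponding values $v_\pm=(k/k')A(t,u)+o(1)$ lie within $\eta_1$ of $A(1,1)$. Hence (3.10) gives
$$\pm k'\{\hat G_{n',k'}(z_\pm)-p\}\ge(\varepsilon-o(1))r>1.$$
So $z_-<\hat\theta_{n',k'}\le z_+$, which gives $|g_0k'R_{n',k'}/r-\Gamma_{n,k}|\le3\varepsilon$. Replacing $r$ by $k'^{1/4}L_{n'}^{3/4}$ costs at most $(C_0+3)\eta$. Since $\varepsilon$ is arbitrary, the lemma follows. □

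**Lemma 6.** *Put $\Lambda(x)=(x/\kappa)^{4/3}$, and let $x>0$ satisfy $\Lambda(x)<3$.*

(i) *$P(|\Gamma_{n,k}|>x)\le e^{-(\Lambda(x)-o(1))L}$.*

(ii) *Given $\varepsilon>0$, the following holds for all small $\eta>0$. If $k_1,\dots,k_N$ are admissible and $k_l\le\eta k_{l+1}$, there is an event $\mathcal F_n\in\sigma(W_i:\eta n<i\le n)$ with*
$$P(\mathcal F_n)\ge1-\exp\{-Ne^{-(\Lambda(x)+\varepsilon)L}\}-O(n^{-c}),$$
$$P\big(\mathcal F_n,\ \min_l|\Gamma_{n,k_l}-x|>\varepsilon\big)=O(e^{-3L}).$$

**Proof.** Calculus shows that
$$\Lambda(x)=\min_{v>0}\Big(\frac{v^2}{2\sigma^2}+\frac{x^2}{2v}\Big).$$
The minimizer $v_x$ satisfies $3v_x^2=2\sigma^2\Lambda(x)$, so $v_x<1$.

(i) Take $\varepsilon<x$ and $\eta$ from Lemma 3. Round $A(1,1)$ toward zero to a multiple $v$ of $\eta$. Outside probability $2e^{-4L}$, the inequality $|\Gamma_{n,k}|>x$ implies
$$0<|v|\le3/2,\qquad|A(1,1)|\ge|v|,\qquad|B(1,1,v)|\ge x-\varepsilon.$$
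For each of the finitely many $v$, Lemma 4 bounds the probability of this by $e^{-(\Lambda(x-\varepsilon)-o(1))L}$. Let $\varepsilon\downarrow0$.

(ii) In Lemma 3, let $\eta_1\le\min(1,\varepsilon/5)$ correspond to $\varepsilon/5$, and let $\eta\le\eta_1$ correspond to $\eta_1/6$. Require also $(1-\eta)^{-2}\Lambda(x)<\Lambda(x)+\varepsilon$. Let $\mathcal F_n$ be the event that, for some $k=k_l$, the pair $(A_\eta,B_\eta(v_x))$ is within $\eta_1/2$ of $(v_x,-x)$.

In the Poisson model these $N$ pairs are independent, since they use disjoint ranges of $U$. By Lemma 4, each is within $\eta_1/4$ of $(v_x,-x)$ with probability at least $e^{-(\Lambda(x)+\varepsilon)L}$. As $N=O(\log n)$, Lemma 2 gives the first assertion.

On the events of Lemma 3 we have $|A_\eta-A(1,1)|\le\eta_1/2$ and $|B_\eta(v_x)-B(1,1,v_x)|\le3\varepsilon/5$. Then $\mathcal F_n$ implies $|\Gamma_{n,k_l}-x|\le\varepsilon$ for some $l$. The exceptional probability is at most $2Ne^{-4L}$. □

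The rest of this section is needed only for Theorem 2 (ii).

**Lemma B.** (i) (Berbee [2]) *On an enlarged space, $N$ blocks of the sequence separated by gaps of length at least $\ell$ coincide with independent blocks having the same individual laws, outside an event of probability at most $N\beta(\ell)$.*

(ii) (A case of Proposition 2.1 of [5]) *Consider a sum of $N'\ge4$ independent centered vectors in $\mathbf R^N$, $N\ge3$. Suppose that the coordinates of the summands are bounded by $\vartheta$, and those of the sum have variance one. Then the probability of any rectangle differs from that under the centered Gaussian law with the same covariance by at most $C\{\vartheta^2\log^7(NN')\}^{1/6}$.*

Put $\Xi_n(x)=S_n(\xi\mathbf 1(U\le x/n))$ and $\tilde\Xi_n(x)=S_n(\mathbf 1(U\le x/n))$.

**Lemma 7.** *Suppose $\beta(n)=O(n^{-\nu})$ with $\nu>4$. Fix $0<a<b$ and $\lambda,\varepsilon>0$, and put $w_n=\lambda n^{2/5}L_n^{1/2}$ and $e_n=\sigma(\frac45w_n\log n)^{1/2}$.*

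(i) *Almost surely for large $n$, $|\Xi_n(x)-\Xi_n(y)|\le(1+\varepsilon)e_n$ whenever $0\le x,y\le bn^{4/5}$ and $|x-y|\le w_n$.*

(ii) *With probability $1-O(n^{-c})$, $\Xi_n(x)-\Xi_n(x-w_n)\ge(1-\varepsilon)e_n$ for some $x\in[an^{4/5},bn^{4/5}]$.*

**Proof.** Choose $\tau>0$ with $(1/5-2\tau)\nu>4/5+\tau$. Divide $1,\dots,2n$ into blocks of length $[n^{1/5-\tau}]$ and gaps of length $[n^{1/5-2\tau}]$. By Lemma B (i), outside one event of probability $O(n^{-c})$, we may take the blocks to be independent, and separately the gaps.

Fix $\eta,\vartheta,y>0$, and let $I\subset[0,2bn^{-1/5}]$ be an interval of length at most $\vartheta w_n/n$. By (3.4), a block sum of $\xi\mathbf 1(U\in I)$ of length $\ell$ has variance $\ell\sigma^2|I|(1+O(n^{-c}))$. Also $n^{1/5-\tau}e_n=o(w_n)$. Bernstein's maximal inequality therefore gives, for the coupled variables,
$$P\Big(\max_{n'\le(1+\eta)n}|S_{n'}(\xi\mathbf 1(U\in I))|>ye_n\Big)\le n^{-2y^2/\{5(1+\eta)\vartheta\}+o(1)}.\tag{3.11}$$
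Here an incomplete block contributes $o(e_n)$. The gaps have total variance $O(n^{-\tau}w_n)$, so they contribute more than a fixed fraction of $e_n$ with probability at most $\exp(-n^c)$. The same bound holds with $\xi$ replaced by the constant $\sigma$.

(i) Take a coarse grid of mesh $\eta w_n/n$ and a refinement of mesh $\asymp1/n$. Apply (3.11) with $y=1+2\eta$ to the $O(n^{2/5})$ coarse intervals of length at most $(1+\eta)w_n/n$. Apply it with $y=C\eta^{1/2}$ to the $O(n^2)$ fine intervals of length at most $\eta w_n/n$. Between adjacent fine grid points, a sum of $\xi$ is bounded by the number of observations there. This number is $O(\eta^{1/2}e_n)$, by the version of (3.11) with $\sigma$.

Since $w_n/n$ decreases, we obtain the bound $(1+C\eta^{1/2})e_n$ for all sample sizes in $[n,(1+\eta)n]$, outside probability $O(n^{-c})$. Now use the Borel–Cantelli lemma along a geometric sequence.

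(ii) Choose $N=n^{2/5+o(1)}$ disjoint intervals of length $w_n/n$ in $[an^{-1/5},bn^{-1/5}]$. By (3.4), the corresponding sums over the blocks in $[1,n]$ have variances $\sigma^2w_n(1+o(1))$ and correlations at most $n^{-c}$. After standardization, Lemma B (ii) applies with $\vartheta=O(n^{-\tau})$. By Slepian's comparison with an equicorrelated vector, the Gaussian maximum is below $(1-\varepsilon/2)(2\log N)^{1/2}$ with probability $O(n^{-c})$. Finally, $\sigma(2w_n\log N)^{1/2}\sim e_n$. □

## 4. Proofs

**Proof of Theorem 1.** *Step 1: the upper bound.* Let $\gamma<\Lambda(x)<3$ and $\varepsilon>0$, and take $\eta\le1/4$ from Lemma 5. For $n\le n'\le(1+\eta)n$ we have $I_{n'}\subset[a_n/2,2b_n]$. This range is covered by $e^{(\gamma+o(1))L}$ intervals $[k,(1+\eta/2)k]$ with $k$ admissible. Lemmas 5 and 6 (i) give
$$P\Big(\max_{n\le n'\le(1+\eta)n}M_{n'}>x+\varepsilon\Big)\le e^{(\gamma-\Lambda(x)+o(1))L}.\tag{4.1}$$
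Along $n_j=[(1+\eta/2)^j]$ we have $e^L\asymp j$, so (4.1) is summable if $\Lambda(x)>1+\gamma$. Hence $\limsup M_n\le(1+\gamma)^{3/4}\kappa$ a.s.

*Step 2: the lower bound.* Suppose $\gamma>0$, and let $\Lambda(x)+\varepsilon<\gamma$. Choose $\eta$ for Lemmas 5 and 6 (ii), with $1/\eta\ge4$ an integer. Consider the integers $[a_n]\eta^{-l}$, $l\ge1$, that do not exceed $b_n$. There are $e^{(\gamma+o(1))L}$ of them, and at most $O(\log n)$. They belong to $I_{n'}$ for all $n\le n'\le2n$. Therefore
$$P\Big(\min_{n\le n'\le(1+\eta)n}M_{n'}<x-2\varepsilon\Big)=O(e^{-2L}).\tag{4.2}$$
This is summable along $n_j$, so $\liminf M_n\ge\gamma^{3/4}\kappa$ a.s. For $\gamma=0$ this bound is trivial. Together with (4.1), it also proves the convergence in probability.

*Step 3: the limit points.* Let $\gamma<\Lambda(x)<1+\gamma$, and let $\varepsilon_1>0$ satisfy $\Lambda(x+\varepsilon_1)<3$. Choose $\varepsilon<\varepsilon_1$ with
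$$\Lambda(x)+\varepsilon<\min\{1+\gamma,\ \Lambda(x+\varepsilon_1)\}.$$
Choose $\eta$ and the integers as in Step 2, now including $l=0$, and put $n_j=\eta^{-2j}$. Lemma 6 (ii) gives
$$P(\mathcal F_{n_j})\ge j^{\gamma-\Lambda(x)-\varepsilon+o(1)},$$
so $E_N=\sum_{j\le N}P(\mathcal F_{n_j})\to\infty$. For $i<j$, the indicators of $\mathcal F_{n_i}$ and $\mathcal F_{n_j}$ have covariance at most $\alpha(n_{j-1})$. Thus $\sum_{j\le N}\mathbf 1(\mathcal F_{n_j})$ has variance at most $E_N+O(1)$, and its ratio to $E_N$ tends to 1 in probability.

By (4.1) and Lemmas 5 and 6 (ii),
$$P\big(\mathcal F_{n_j},\ |M_{n_j}-x|>2\varepsilon_1\big)\le j^{\gamma-\Lambda(x+\varepsilon_1)+o(1)}+O(j^{-2})=o\big(P(\mathcal F_{n_j})\big).$$
By Markov's inequality, the number of $j\le N$ with $|M_{n_j}-x|\le2\varepsilon_1$ tends to infinity in probability. Being monotone, it does so a.s. Thus $x$ is a limit point a.s. Taking a countable dense set of $x$ gives the whole interval.

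For (2.4), apply the result with $a_n=an^{4/5}$, once with $b_n=bn^{4/5}$ and once with $b_n=a_n$. In both cases $\gamma=0$. □

**Proof of Theorem 2.** (i) Almost surely, the events of Lemmas 3 and 5 hold at all the covering points of Step 1, for all large $j$. Hence a.s.
$$|\Xi_n(x)|+|\tilde\Xi_n(x)|=O\big((xL)^{1/2}\big)\quad\text{uniformly in }\tfrac34a_n\le x\le\tfrac32b_n.\tag{4.3}$$
For the same reason, $D_{n,k'}-D_{n,k}\to0$ uniformly when $k\in I_n$ and $k'/k\to1$.

For $m=m_n(h)\in I_n$, put
$$x=nF_Y(h/2)=m+O(1+m^3/n^2)=m+o\big((mL)^{1/2}\big).$$
Then $K=x+\tilde\Xi_n(x)=m+O((mL)^{1/2})$ and $T_{n,K}=\Xi_n(x)=O((mL)^{1/2})$. Comparison of (2.2) and (2.5) gives $\tilde R_{n,h}=R_{n,K}+O(L/m)$. So $g_0(m/L)^{3/4}\tilde R_{n,h}=D_{n,m}+o(1)$ uniformly.

(ii) Take $a_n=an^{4/5}$ and $b_n=bn^{4/5}$, and put $y=nF_Y(Y_{n,m})$. Then $m=y+\tilde\Xi_n(y)$, and $y/m\to1$ by (4.3). By (2.5) and part (i), a.s. and uniformly in $h$,
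$$mg_0R^*_{n,h}=\Xi_n(x)-\Xi_n(y)+O(n^{1/5}L^{3/4}),\qquad x-y=\tilde\Xi_n(y)+O(n^{2/5}).\tag{4.4}$$

The covering in Step 1 now has bounded size, and Lemma 4 gives $P(|\tilde A(1,1)|\ge(1+\varepsilon)\sqrt2)\le e^{-(1+\varepsilon)L}$. With Lemma 3 and the Borel–Cantelli lemma, this yields $|x-y|\le(1+o(1))(2mL)^{1/2}$ a.s. Cover $[a,b]$ by finitely many intervals $[a',(1+\varepsilon)a']$ with $a'\ge a$. When $n^{1/5}hf_0$ lies in such an interval, apply Lemma 7 (i) with $\lambda=(1+\varepsilon)(2a')^{1/2}$ and with $2b$ in place of $b$. The upper limit in the theorem is then at most
$$(1+C\varepsilon)\max_{a'}\frac{\sigma(4/5)^{1/2}(2a')^{1/4}}{a'g_0}\le(1+C\varepsilon)\frac{2^{5/4}\sigma}{5^{1/2}a^{3/4}g_0}.$$

For the reverse inequality take $\lambda=(2a)^{1/2}$ and $k=an^{4/5}$. Let $\eta<\min(\varepsilon,b/a-1)$ be as in Lemma 3, with $1/\eta$ an integer. Along $n_j=\eta^{-2j}$, the events $\{|\tilde A_\eta-(1-\varepsilon)\sqrt2|<\varepsilon\}$ have a divergent sum of probabilities, by Lemma 4. The variance argument of Step 3 shows that they occur infinitely often a.s. By Lemma 3, for all large such $n$,
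$$|\tilde\Xi_n(y)-w_n|\le C\varepsilon w_n\qquad\text{whenever }|y/k-1|\le\eta.$$
Almost surely for all large $n_j$, Lemma 7 (ii) supplies $x\in[(1+\eta/4)k,(1+\eta/2)k]$ with $\Xi_n(x)-\Xi_n(x-w_n)\ge(1-\varepsilon)e_n$. This $x$ equals $nF_Y(h/2)$ for some $h$ in the prescribed range. By (4.4), the associated $y$ is within $C\varepsilon w_n$ of $x-w_n$. Lemma 7 (i), with $C\varepsilon\lambda$ in place of $\lambda$, gives $\Xi_n(x)-\Xi_n(y)\ge(1-C\varepsilon^{1/2})e_n$. Since $m\le(1+\eta)k$, the lower bound follows from (4.4) as $\varepsilon\downarrow0$. □

**Proof of Theorem 3.** We use a Markov chain of the kind used by Doukhan, Massart and Rio [8]. Put $\iota=1$ in case (i) and $\iota=2$ in case (ii).

*Construction.* A state consists of a level $j\ge1$, a type (slow or fast), and a sign. Under the law $\varpi$, the slow type of level $j$ has mass $2^{-\iota j}$ and the fast type has mass $2^{-j}-2^{-\iota j}$. The sign is fair and independent. States of mass zero are omitted.

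Let $\lambda=\lambda_j=2^{-\iota j/\nu}$ on slow states and $\lambda=1$ on fast states, and put $\bar\lambda=\int\lambda\,d\varpi$. From state $x$ the chain *renews* with probability $\lambda(x)$, drawing its next state from $\lambda\varpi/\bar\lambda$. Otherwise it stays at $x$. The law $\varpi$ is invariant, and we take the stationary chain.

Given the chain, let the $(X_i,Z_i)$ be independent. At level $j$ and sign $\pm$, let them be uniform on $\{2^{-j}<|x|\le2^{1-j}\}\times\{0<\pm z<1\}$. The marginal law is then uniform on $[-1,1]^2$. So Conditions I and II hold, $\theta=\rho=0$ and $Z^*_{n,i}=Z_{n,i}$.

*Mixing.* The transition operator $\mathsf P\phi=(1-\lambda)\phi+\lambda\langle\lambda,\phi\rangle/\bar\lambda$ is nonnegative definite on $L^2(\varpi)$ and fixes constants. Hence the probability of a renewal $t\ge1$ steps after a renewal is $\langle\lambda,\mathsf P^{t-1}\lambda\rangle/\bar\lambda\ge\bar\lambda$. Decomposition at the first and last renewals gives
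$$\mathsf P^n(x,y)\ge\{1-(1-\lambda(x))^{[n/2]}\}\{1-(1-\lambda(y))^{[n/2]}\}\,\varpi(y).$$
Therefore $\beta(n)\le2\int(1-\lambda)^{[n/2]}d\varpi=O(n^{-\nu})$.

Let $\iota=1$. The $X_i$ determine the levels, and each change of level is a renewal. Given $\mathbf X$, the sequences $\{Z_i\}_{i\le0}$ and $\{Z_i\}_{i\ge n}$ are therefore independent, unless the level is constant on $0,\dots,n$. So $\beta^*(n)\le\sum_j2^{-j}(1-c\lambda_j)^n=O(n^{-\nu})$.

Let $\iota=2$. Decomposition at the last renewal gives $\mathsf P^n(x,y)\le(1-\lambda(x))^n\mathbf 1(x=y)+\varpi(y)/\bar\lambda$. Hence the levels at times $0$ and $n$ equal $j,j'$ with probability at most $C2^{-j-j'}$. Thus $(X_0,Z_0,X_n,Z_n)$ has a density bounded uniformly in $n$, and (2.1) holds.

*The remainder.* Choose $j$ with $2^{-j}\asymp n^{-1/5}/\log n$. By Markov's inequality, with probability tending to one, all observations of level $j$ are among the $k$ nearest neighbors.

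The cycles between renewals are i.i.d. with mean length $1/\bar\lambda$. A cycle is slow, of level $j$ and of length at least $1/\lambda_j$ with probability $\asymp2^{-\iota j}\lambda_j$. So, with probability tending to one, $[1,n]$ contains at least $N=cn2^{-\iota j}\lambda_j\ge n^{1/5}$ such cycles.

Condition on the $X_i$ and on the lengths, levels and types of the cycles. Then $2T_{n,k}$ is a linear combination of independent fair signs, and on the preceding events at least $N$ coefficients are $\ge1/\lambda_j$. By the Erdős–Littlewood–Offord inequality [9], such a sum falls in any interval of length $1/\lambda_j$ with probability $O(N^{-1/2})$. Consequently, with probability tending to one,
$$|T_{n,k}|\ge\frac{N^{1/2}}{\lambda_j\log n}=n^{2/5+2\chi_0+o(1)},\qquad\chi_0=\frac{1-\iota+\iota/\nu}{20}.\tag{4.5}$$

Now condition also on the signs, so that $T=T_{n,k}$ is fixed, and assume (4.5). Up to a fixed sign, $\hat\theta_{n,k}$ is the $d$th smallest of $k/2+|T|$ independent uniform variables, where $d=|T|+O(1)$. This beta law has standard deviation $\asymp|T|^{1/2}/k$. It is log-concave, so its density is at most $Ck/|T|^{1/2}$. Since $R_{n,k}-\hat\theta_{n,k}$ is conditionally constant,
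$$|R_{n,k}|\ge\frac{|T|^{1/2}}{k\log n}\ge n^{-3/5+\chi_0+o(1)}$$
with conditional probability $1-O(1/\log n)$. This proves both cases. □
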